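# The Maximal Leakage of Differentially Private Learning Algorithms, to Within One Nat

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much information a permutation-invariant, $\varepsilon$-differentially private learning algorithm can reveal about $N$ samples from an alphabet of size $m$. Liu, Shiu, Wang and Gündüz (2026) obtained upper bounds by covering the types with a grid. In the first part of this paper, we give an explicit formula that determines the largest possible maximal leakage to within $\log(8/3)<1$ nat, for every $N$, $m$ and $\varepsilon$. In the second part, we deduce sharper relative entropy bounds. We also find the largest possible mutual information up to $o(1)$ when the data distribution is fixed, $\varepsilon\to0$ and $N\varepsilon^2\to\infty$. Each upper bound yields a generalization guarantee.

**Index Terms.** Generalization error, differential privacy, maximal leakage, mutual information, method of types.

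## I. Introduction

A learning algorithm receives a dataset $S=(Z_1,\dots,Z_N)$, drawn i.i.d. from an unknown distribution $P_Z$ on $\mathcal Z=\{1,\dots,m\}$. It returns a random hypothesis $W$ from a countable set. For a loss $\ell$, its generalization error is
$$\mathrm{gen}(W,S):=\mathbf E_{P_Z}[\ell(W,Z)]-\frac1N\sum_{i=1}^N\ell(W,Z_i).$$
Suppose that $\ell(w,Z)$ is $\sigma$-sub-Gaussian for every $w$. Then mutual information controls the mean of this error [3], and maximal leakage [5] controls its tail [4]. For $\eta\in(0,1)$,
$$|\mathbf E[\mathrm{gen}]|\le\sqrt{\frac{2\sigma^2}{N}I(S;W)},\qquad \mathbf P(|\mathrm{gen}|\ge\eta)\le2\exp\Big(\mathcal L(S\to W)-\frac{N\eta^2}{2\sigma^2}\Big).\tag{1}$$

It is therefore natural to ask how large these two measures can be for a private, permutation-invariant algorithm. Rodríguez-Gálvez, Bassi and Skoglund [2] bounded the mutual information using a grid of representative datasets. Liu, Shiu, Wang and Gündüz [1] tightened those bounds and extended the method to maximal leakage. Grid coverings have since been applied to quantum learners [6].

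Without permutation invariance, one has $I(S;W)\le N\varepsilon^2/2$ [8], and the largest maximal leakage is $N\log\frac{me^\varepsilon}{m-1+e^\varepsilon}$ [7]. With permutation invariance and $m=2$, the truncated geometric mechanism is optimal [9], and its leakage is $\log(1+N\tanh(\varepsilon/2))$. For a general metric, ElSalamouny, Chatzikokolakis and Palamidessi [10] identify the optimum whenever a certain linear system has a nonnegative solution. In our setting that system has one unknown for each type. Padakandla, Kumar and Szpankowski [11] solve a related distortion problem for fixed $m$ as $N\to\infty$.

This paper makes two contributions. Section III contains the main result, Theorem 3, which determines the worst-case maximal leakage to within one nat for all parameters. No upper bound depending only on $(N,m,\varepsilon)$ can improve on it by a full nat. Section IV improves the relative entropy and mutual information bounds of [1], and identifies the exact additive constant for the latter.

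### Notation

Logarithms are natural, and $t_+:=\max\{t,0\}$. Throughout, $N\ge1$, $m\ge2$, $\varepsilon>0$, and
$$k:=m-1,\qquad q:=e^{-\varepsilon},\qquad c:=e^\varepsilon-1.$$

## II. Preliminaries

### A. Method of Types

As in [1], [2], all algorithms are permutation-invariant. Their output distribution depends on a dataset only through its vector of counts, which lies in
$$\mathcal X_N:=\Big\{x\in\mathbb Z_{\ge0}^m:\sum_ix_i=N\Big\},\qquad|\mathcal X_N|=\binom{N+k}{k}.$$
An algorithm is thus a channel $P(w|x)$ with input set $\mathcal X_N$.

**Definition 1.** The *distance* between $x,y\in\mathcal X_N$ is
$$\mathsf d(x,y):=\tfrac12\|x-y\|_1=\sum_i(x_i-y_i)_+=\sum_i(y_i-x_i)_+.$$

### B. Differential Privacy

**Definition 2.** An algorithm is *$\varepsilon$-DP* if $P(w|x)\le e^\varepsilon P(w|y)$ for all $w$ whenever $\mathsf d(x,y)=1$.

Changing one sample at a time gives group privacy:
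$$P(w|y)\ge q^{\mathsf d(x,y)}P(w|x).\tag{2}$$

## III. Maximal Leakage Bounds

**Definition 3.** The *maximal leakage* is $\mathcal L(S\to W):=\log\sum_w\max_{s:P_S(s)>0}P_{W|S}(w|s)$. Its supremum over all $P_Z$ and all $\varepsilon$-DP algorithms is
$$\mathcal L^*:=\sup_P\ \log\sum_w\max_{x\in\mathcal X_N}P(w|x).$$

By (2), $\mathcal L^*\le N\varepsilon$. We recall the bounds to be improved.

**Proposition 1** ([1, Theorems 7 and 8]). *We have $\mathcal L^*\le\log|\mathcal X_N|\le k\log(N+1)$. If $1/N<\varepsilon\le1$, then*
$$\mathcal L^*\le k\log\big(e(N\varepsilon+1)\big).\tag{3}$$

In place of a grid, we put weights on all types. Call $\mu:\mathcal X_N\to[0,\infty)$ a *cover* if $\sum_y\mu(y)q^{\mathsf d(x,y)}\ge1$ for every $x\in\mathcal X_N$. The following weak duality argument is known (cf. [10]).

**Lemma 2.** *Every cover satisfies $\mathcal L^*\le\log\sum_y\mu(y)$.*

*Proof.* By (2), $P(w|x)\le\sum_y\mu(y)q^{\mathsf d(x,y)}P(w|x)\le\sum_y\mu(y)P(w|y)$. Maximize over $x$ and sum over $w$. ∎

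### A. A Characterization Within One Nat

Define
$$\Lambda=\Lambda(N,m,\varepsilon):=\sum_{j=0}^{k}\binom kj\binom Nj\int_0^1m(1-v)^{k}\Big(\frac{cv}{1+cv}\Big)^jdv.\tag{4}$$

**Theorem 3.** *For all $N\ge1$, $m\ge2$ and $\varepsilon>0$,*
$$\log\Lambda\ \le\ \mathcal L^*\ \le\ \log\Lambda+\log\kappa,\qquad\kappa:=\min\{8/3,\ 1+e^\varepsilon\}.$$

Formula (4) interpolates between the two elementary bounds: $\Lambda\to|\mathcal X_N|$ as $\varepsilon\to\infty$, and $\Lambda\to e^{N\varepsilon}$ as $m\to\infty$.

Both inequalities come from one construction. For $u>0$, put
$$a:=\frac{q+u}{1+u},\qquad b:=\frac qa,\qquad\theta:=1-b=\frac{(1-q)u}{q+u}.$$
For integers $x,y\ge0$, define
$$R_u(y|x):=\frac{\theta^{\mathbf 1\{y>0\}}}{1+u}\,a^{(y-x)_+}\,b^{(x-y)_+}.\tag{5}$$
This is an asymmetric version of the truncated geometric mechanism of [9].

Given $x\in\mathcal X_N$, draw $Y_i\sim R_u(\cdot|x_i)$ independently. As $u$ goes from $0$ to $\infty$, the noisy total $|Y|:=\sum_iY_i$ grows from $0$ to $\infty$. Informally, our algorithm releases the noisy counts just before their total exceeds $N$. Formally, let $f_u(y|x):=\partial_u\sum_{y'>y}R_u(y'|x)$, and for $x,y\in\mathcal X_N$ set
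$$M(y|x):=\int_0^\infty\sum_{i=1}^mf_u(y_i|x_i)\prod_{l\ne i}R_u(y_l|x_l)\,du.\tag{6}$$
For a fixed input $x\in\mathcal X_N$, we also write
$$p_n(u):=\mathbf P(|Y|=n),\qquad C_n:=\frac k{1-q}\int_0^\infty p_n(u)\,du.$$

**Lemma 4.** *$M$ is an $\varepsilon$-DP channel from $\mathcal X_N$ to itself. Moreover, for every $x\in\mathcal X_N$,*
$$\sum_yM(y|y)=\Lambda,\qquad\sum_yM(y|y)\,q^{\mathsf d(x,y)}=C_N.$$

A multiple of the diagonal of $M$ is therefore a cover once $C_N$ is bounded below uniformly in $x$. The next two lemmas provide that bound.

**Lemma 5.** *If $N\ge2$, then $C_N+C_{N-1}\ge1$ for every $x\in\mathcal X_N$.*

**Lemma 6.** *If $N\ge2$, then $C_N\ge qC_{N-1}+(1-q)^2C_{N-1}^2$ for every $x\in\mathcal X_N$.*

Appendices A, B and C prove these three lemmas.

*Proof of Theorem 3.* By Lemma 4, $e^{\mathcal L^*}\ge\sum_yM(y|y)=\Lambda$. For the upper bound it suffices to show that $C_N\ge1/\kappa$. Then $\mu(y)=\kappa M(y|y)$ is a cover of total mass $\kappa\Lambda$, and Lemma 2 applies.

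Let $N\ge2$. Since $t^2\ge t-1/4$, Lemma 6 gives both $C_N\ge qC_{N-1}$ and $C_N\ge C_{N-1}-1/4$. Combined with Lemma 5, these give $C_N\ge1/(1+e^\varepsilon)$ and $C_N\ge3/8$, respectively.

Let $N=1$, and let $V$ have density $m(1-v)^k$ on $[0,1]$. By Cauchy–Schwarz,
$$\mathbf E\frac{cV}{1+cV}\ge\frac{(\mathbf E[cV])^2}{\mathbf E[cV(1+cV)]}\ge\frac c{m+1+2c}.$$
Hence $\Lambda\ge(m+1)(1+c)/(m+1+2c)$. By symmetry $M(y|y)=\Lambda/m$, so
$$C_1=\frac{\Lambda(1+kq)}m\ge\frac{m+c}{m+1+2c}\ge\frac12\ge\frac1\kappa.\qquad∎$$

### B. A Closed-Form Bound

**Corollary 7.** *For all $N$, $m$ and $\varepsilon$,*
$$\mathcal L^*\le k\log\Big(1+\frac{N\varepsilon}{m+1}\Big)+\log2.\tag{7}$$

Appendix D gives the proof. Bound (7) is always strictly smaller than (3). The difference tends to $k\log(e(m+1))-\log2$ as $N\varepsilon\to\infty$.

Substituting into (1), every $\varepsilon$-DP algorithm satisfies
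$$\mathbf P(|\mathrm{gen}|\ge\eta)\le\min\Big\{2\kappa\Lambda,\ 4\Big(1+\frac{N\varepsilon}{m+1}\Big)^k\Big\}\exp\Big(-\frac{N\eta^2}{2\sigma^2}\Big).$$

## IV. Mutual Information Bounds

Theorems 4 and 5 of [1] bound $\max_xD_{\rm KL}(P(\cdot|x)\|Q)$ for a suitable $Q$. Each of those bounds is at least
$$\min_{t\in\{1,\dots,N\}}\Big\{\frac{kN\varepsilon}t+\log\binom{t+k-1}k-\mathbf 1\{t\ge2\}\log2\Big\},\tag{8}$$
because the binomial coefficient is at most $t^k$ and at most $(t+\frac{k-1}2)^k/k!$.

**Theorem 8.** *For every $\varepsilon$-DP algorithm there is a distribution $Q$ such that, for all $x\in\mathcal X_N$,*
$$D_{\rm KL}(P(\cdot|x)\|Q)\le\min\Big\{\log(\kappa\Lambda),\ k\log\Big(1+\frac{N\varepsilon}{m+1}\Big)+\log2,\ N\varepsilon\Big\}.\tag{9}$$
*The same bound holds for $I(S;W)$. For $m\ge3$, it never exceeds (8).*

Appendix E gives the proof.

The table compares the bounds in the large-dataset scenario of [1], where $N=10^7$ and $m=10^6$. Entries are in units of $10^6$ nats. The last column is a saddle-point evaluation of (4), included only as an illustration.

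| $\varepsilon$ | Leakage, [1, Thm. 8] | Relative entropy, [1, Thm. 5] | Better of $N\varepsilon$ and type counting | Bound (7) | $\log\Lambda$ |
|---|---|---|---|---|---|
| 0.01 | 12.5 | 1.11 | 0.100 | 0.0953 | 0.0916 |
| 0.1 | 14.8 | 2.36 | 1.00 | 0.693 | 0.602 |
| 1 | 17.1 | 4.35 | 3.35 | 2.40 | 2.07 |

For mutual information one can also use the concentration of the counts. In the regime below, the strong typicality bound [1, Theorem 6] equals $\frac k2\log(N\varepsilon^2\log N)+O(1)$. We remove the factor $\log N$ and determine the constant term.

**Theorem 9.** *Fix $P_Z$ with full support. Let $N\to\infty$ with $\varepsilon\to0$ and $N\varepsilon^2\to\infty$. Then the supremum over $\varepsilon$-DP algorithms satisfies*
$$\sup I(S;W)=\frac k2\log\frac{2\pi N\varepsilon^2}e+\frac12\sum_{i=1}^m\log P_Z(i)-\log\binom{2k}k+o(1).$$

Appendix F gives the proof. The lower bound uses the lattice geometric mechanism of [11], a discrete form of the $K$-norm mechanism [12]. Minimum-entropy properties of such noise were studied in [13], [14]. The upper bound applies a rearrangement argument to the posteriors of an arbitrary private algorithm.

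## V. Concluding Remarks

Theorem 3 determines the worst-case maximal leakage to within one nat. Theorem 9 determines the worst-case mutual information to within $o(1)$ in its stated regime. These optimality statements concern the information measures, and we do not claim that the conversions (1) are tight. We also do not determine $\mathcal L^*$ exactly for $m\ge3$, and we leave open whether $8/3$ can be replaced by $2$.

## Appendix A. Proof of Lemma 4

**One coordinate.** We use the identities
$$1+\frac\theta u=\frac1a,\qquad\beta:=\frac{\partial_ua}a=-\frac{\partial_ub}b=\frac\theta{u(1+u)}=\frac{1-q}{(q+u)(1+u)}.$$
Summing geometric series in (5) gives
$$\sum_{y'\le y}R_u(y'|x)=\frac{b^{x-y}}{1+u}\quad(y\le x),\qquad\sum_{y'>y}R_u(y'|x)=\frac{u\,a^{y-x}}{1+u}\quad(y\ge x).$$
Taking $y=x$ shows that $R_u$ is a channel. Differentiating in $u$ gives
$$f_u(y|x)=\frac{a^{(y-x)_+}b^{(x-y)_+}}{(1+u)^2}\Big[1+\theta(y-x)_++\frac\theta u(x-y)_+\Big]>0.\tag{10}$$

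**Normalization.** Let $\psi_x(z):=\sum_yR_u(y|x)z^y$. Then $\sum_yf_u(y|x)z^y=\partial_u\psi_x/(z-1)$. For $x\in\mathcal X_N$, put
$$\Psi:=\prod_i\psi_{x_i}=\sum_np_nz^n,\qquad F_n:=\partial_u\mathbf P(|Y|>n).$$
Then $\sum_nF_nz^n=\partial_u\Psi/(z-1)$. By the product rule, the integrand of (6) sums to $F_N$ over $y\in\mathcal X_N$.

As $u\to0$, we have $p_0\to1$. As $u\to\infty$, we have $p_n=O(u^{-m})$ for each $n$, because $R_u\le1/(1+u)$. Thus every $C_n$ is finite, and
$$\sum_yM(y|x)=\int_0^\infty F_N\,du=1.\tag{11}$$

**Privacy.** The ratio $R_u(y|x+1)/R_u(y|x)$ equals $1/a$ if $y>x$, and $b$ otherwise. By (10), the corresponding ratio for $f_u$ lies in $[\frac1{a(1+\theta)},\frac1a]$ if $y>x$, and in $[b,\frac ba]$ otherwise. Since $1/(1+\theta)\ge b$, all these ratios lie in $[b,1/a]$.

Passing to a neighboring input raises one coordinate and lowers another. Each product in (6) therefore changes by a factor in $[ab,1/(ab)]=[q,1/q]$. Hence $M$ is $\varepsilon$-DP.

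**The diagonal.** If $y\in\mathcal X_N$ has $j\ge1$ positive coordinates, then
$$M(y|y)=\int_0^\infty(1+u)^{-m-1}\sum_i\theta^{\,j-\mathbf 1\{y_i>0\}}\,du.\tag{12}$$
For each $i$, exactly $\binom kh\binom Nh$ vectors in $\mathcal X_N$ have $h$ positive coordinates outside position $i$. Sum (12) over $y$ and substitute $v=u/(1+u)$, for which $\theta=cv/(1+cv)$. The result is (4).

For the last assertion, we use the identity
$$(1-q)\,\frac{j\theta^{j-1}+(m-j)\theta^j}{(1+u)^{m+1}}=\frac{k\,\theta^j}{(1+u)^m}+\partial_u\frac{(q+u)\theta^j}{(1+u)^m}.$$
Both sides equal $(1+u)^{-m}\theta^j\,[m(1-a)+jq/u]$. The derivative integrates to zero because $j\ge1$ and $m\ge2$. Therefore
$$M(y|y)=\frac k{1-q}\int_0^\infty(1+u)^{-m}\theta^j\,du.$$
Finally, $\prod_iR_u(y_i|x_i)=(1+u)^{-m}\theta^jq^{\mathsf d(x,y)}$ for $x,y\in\mathcal X_N$. Multiplying the last display by $q^{\mathsf d(x,y)}$ and summing over $y$ gives $C_N$. ∎

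## Appendix B. Proof of Lemma 5

**A differential identity.** For an integer $x\ge0$, let $r_x:=R_u(0|x)=b^x/(1+u)$. Put $\Delta:=(1+u)(1-az)$. From (5),
$$\psi_0=\frac{1-qz}\Delta,\qquad\psi_x=z\psi_{x-1}+(1-z)r_x\quad(x\ge1).\tag{13}$$
Define the linear operator
$$\mathcal D_x\psi:=(1+u)(1-az^2)\frac{\partial_u\psi}{z-1}-(1+z)\psi+\frac{1-qz}u\,(z\partial_z\psi-x\psi).$$
We show by induction that
$$\mathcal D_x\psi_x=-\frac{x\,b\,r_x}u\,(1-az).\tag{14}$$

For $x=0$, we have $\partial_u\psi_0/(z-1)=\psi_0/\Delta$ and $(1-qz)\partial_z\psi_0=u(1-q)\psi_0/\Delta$. Hence
$$\mathcal D_0\psi_0=\frac{\psi_0}\Delta\big[(1+u)(1-az^2)-(1+z)\Delta+(1-q)z\big]=0.$$

For $x\ge1$, we have $-(1+u)\partial_ur_x=(1+x\theta/u)r_x$. Thus
$$\begin{aligned}\mathcal D_x\big((1-z)r_x\big)&=\frac{r_x}u\Big\{x\big[\theta(1-az^2)-(1-qz)(1-z)\big]+u(1-a)z^2-z(1-qz)\Big\}\\&=\frac{r_x}u(1-az)\big\{x(z-b)-z\big\},\end{aligned}$$
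where we used $ab=q$ and $u(1-a)+q=a$. By the induction hypothesis,
$$\mathcal D_x(z\psi_{x-1})=z\mathcal D_{x-1}\psi_{x-1}=-\frac{r_x}u(1-az)(x-1)z.$$
Adding the two displays proves (14).

Now let $x\in\mathcal X_N$. Multiply (14) for $x_i$ by $\Psi_{-i}:=\prod_{l\ne i}\psi_{x_l}$ and sum over $i$:
$$(1+u)(1-az^2)\frac{\partial_u\Psi}{z-1}-m(1+z)\Psi+\frac{1-qz}u(z\partial_z\Psi-N\Psi)=-\frac bu\sum_ix_ir_{x_i}(1-az)\Psi_{-i}.\tag{15}$$

**The sign of the right side.** Put $s=az$. For $y\ge1$, the coefficient of $s^y$ in $\psi_{x_l}$ is $\theta a^{-x_l}q^{(x_l-y)_+}/(1+u)$, which is nondecreasing in $y$. So $\psi_{x_l}$ has the form $\alpha+B(s)/(1-s)$, where $\alpha\ge0$ and $B$ has nonnegative coefficients.

Products of such series have the same form. Hence $(1-s)\Psi_{-i}$ has nonnegative coefficients in all degrees at least $2$.

**Integration.** Let $g:=p_N+p_{N-1}$. Since $N\ge2$, the coefficient of $z^N$ in (15) gives
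$$(1+u)F_N-(q+u)F_{N-2}-mg+\frac qu\,p_{N-1}\le0.$$
Drop the last term and use $F_{N-2}-F_N=\partial_ug$. This yields
$$kg\ge(1-q)F_N-\partial_u\big[(q+u)g\big].$$
The function $(q+u)g$ vanishes at $0$ because $N\ge2$, and at $\infty$ because $g=O(u^{-m})$. Integrating and using (11) gives $C_N+C_{N-1}\ge1$. ∎

## Appendix C. Proof of Lemma 6

**A jump process.** Let $\chi(z):=(1-q)/(1-qz)$. Then
$$\psi_0=\frac1{1+u(1-z\chi)},\qquad\psi_x=\psi_0\,v_x,\qquad v_x:=b^x+\chi\sum_{d=1}^x\theta b^{x-d}z^d.\tag{16}$$
The second identity follows from (13) by induction, because
$$v_x-zv_{x-1}=b^{x-1}(b-z+\theta z\chi)=\frac{b^x(1-z)(1-az)}{1-qz}=\frac{(1-z)r_x}{\psi_0}.$$

Regard $u$ as time, and take the following independent objects.

- A Poisson process $H(u)$ whose rate $\Gamma$ is random with the $\mathrm{Gamma}(m,1)$ distribution. Thus $\mathbf E\,s^{H(u)}=(1+u(1-s))^{-m}$.
- I.i.d. marks $G_1,G_2,\dots$ with $\mathbf P(G_l=n)=(1-q)q^n$ for $n\ge0$. Their generating function is $\chi$.
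- For each $i$, a birth process $D_i(u)$ on $\{0,\dots,x_i\}$, started at $0$. It moves from $d$ to $d+1$ at rate $(x_i-d)\beta/\theta^{\mathbf 1\{d>0\}}$.

The birth rates are nonincreasing in $u$, since $\beta$ decreases and $\theta$ increases. Also,
$$\mathbf P(D_i(u)=d)=\theta^{\mathbf 1\{d>0\}}b^{x_i-d}.$$
Indeed, these values have cumulative sums $b^{x_i-d}$, whose derivatives are $-(x_i-d)\beta b^{x_i-d}$. So they solve the forward equations with the correct initial values. The solution is unique: inductively in $d$, the difference of two solutions is nonincreasing in absolute value and tends to $0$ as $u\to0$.

Define
$$J(u):=H(u)+\#\{i:D_i(u)>0\},\qquad T(u):=H(u)+\sum_iD_i(u)+\sum_{l\le J(u)}G_l.$$
By (16), $T(u)$ has generating function $\Psi$, so $\mathbf P(T(u)=n)=p_n(u)$. Moreover, $T$ strictly increases at each jump of $H$ or of any $D_i$.

**Occupation times.** If $T\ge N-1\ge1$, then $J\ge1$. The mark $G_J$ is geometric, so $\mathbf P(T=N,\,G_J\ge1)=q\,\mathbf P(T=N-1)$. Hence
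$$p_N-qp_{N-1}=\mathbf P(T=N,\ G_J=0).$$
Let $\zeta$ be the total time spent in $\{T=N-1\}$. Let $\zeta'$ be the total time spent in $\{T=N,\,G_J=0\}$.

Write $\mathbf E'$ for expectation when $\Gamma$ has the $\mathrm{Gamma}(k,1)$ distribution instead. At each point $t$, $k$ times the $\mathrm{Gamma}(m,1)$ density equals $t$ times the $\mathrm{Gamma}(k,1)$ density. Therefore
$$(1-q)C_{N-1}=\mathbf E'[\Gamma\zeta],\qquad(1-q)(C_N-qC_{N-1})=\mathbf E'[\Gamma\zeta'].\tag{17}$$

**Comparing two consecutive waits.** Let $\tau$ be the first time at which $T=N-1$. On $\{\tau<\infty\}$, condition on $\Gamma$ and on the history up to $\tau$. Let $\rho(u)$ be the total birth rate at time $u$ in the fixed state $(D_i(\tau))_i$. For $t\ge\tau$, put
$$h(t):=\int_0^\infty\Gamma\exp\Big(-\Gamma s-\int_t^{t+s}\rho(u)\,du\Big)ds.$$
Since $\rho$ is nonincreasing, $h$ is nondecreasing. Set $h(\tau):=0$ when $\tau=\infty$.

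Suppose that no $D_i$ has moved between times $\tau$ and $t$. Then $h(t)$ equals $\Gamma$ times the expected wait for the next jump. It also equals the probability that this jump belongs to $H$. In particular, $\mathbf E'[\Gamma\zeta]=\mathbf E'h(\tau)$.

With conditional probability $(1-q)h(\tau)$, the first jump after $\tau$ belongs to $H$ and its new mark is $0$. If this happens at time $\tau'$, then $T=N$ and $G_J=0$ until the following jump. The $D_i$ have not moved, so $\Gamma$ times the expected length of this stay is $h(\tau')\ge h(\tau)$. By the strong Markov property and Jensen's inequality,
$$\mathbf E'[\Gamma\zeta']\ge(1-q)\,\mathbf E'[h(\tau)^2]\ge(1-q)\big(\mathbf E'[\Gamma\zeta]\big)^2.$$
Substituting (17) proves the lemma. ∎

## Appendix D. Proof of Corollary 7

In (4), use $cv/(1+cv)\le cv$, $\binom Nj\le N^j/j!$ and $\int_0^1m(1-v)^kv^jdv=m!\,j!/(m+j)!$. This gives
$$\Lambda\le\sum_j\binom kj\frac{m!}{(m+j)!}(Nc)^j\le\Big(1+\frac{Nc}{m+1}\Big)^k.\tag{18}$$

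Fix an integer $n\ge1$. Let $\mu$ be the cover from the proof of Theorem 3 for the parameters $(nN,m,\varepsilon/n)$. Applying it at the point $nx$ shows that $\sum_y\mu(y)e^{-\varepsilon\|x-y/n\|_1/2}\ge1$ for every $x\in\mathcal X_N$.

The point $y/n$ lies in the polytope
$$\Big\{v:\lfloor y_i/n\rfloor\le v_i\le\lceil y_i/n\rceil\text{ for all }i,\ \sum_iv_i=N\Big\},$$
whose vertices belong to $\mathcal X_N$. Write $y/n=\mathbf EV_y$ for a random vertex $V_y$. For integer $x$, the function $v\mapsto\|x-v\|_1$ is affine on this polytope. By Jensen's inequality,
$$\mathbf E\,q^{\mathsf d(x,V_y)}\ge e^{-\varepsilon\|x-y/n\|_1/2}.$$
Hence $v\mapsto\sum_y\mu(y)\mathbf P(V_y=v)$ is a cover for $(N,m,\varepsilon)$ with the same total mass as $\mu$. By Lemma 2 and (18),
$$e^{\mathcal L^*}\le(1+e^{\varepsilon/n})\Big(1+\frac{nN(e^{\varepsilon/n}-1)}{m+1}\Big)^k.$$
Let $n\to\infty$. ∎

## Appendix E. Proof of Theorem 8

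Take $Q(w)$ proportional to $\max_xP(w|x)$. Then $P(w|x)\le e^{\mathcal L^*}Q(w)$ for all $x$ and $w$, so (9) follows from Section III. Averaging over $x$ bounds $I(S;W)$.

For the comparison with (8), let $k\ge2$ and $\nu:=N\varepsilon$. If $t\le k$, the expression in (8) is at least $\nu$. If $t\ge k+1$, then
$$e^{k\nu/t}\binom{t+k-1}k\ge\prod_{i=1}^k\frac{(1+\nu/t)(t-1+i)}i\ge\prod_{i=1}^k\frac{k+i+\nu}i\ge\frac{(k+1)(k+2)^{k-1}}{k!}\Big(1+\frac\nu{k+2}\Big)^k.$$
The prefactor is at least $6$. So the expression in (8) is at least $k\log(1+\nu/(m+1))+\log3$. ∎

## Appendix F. Proof of Theorem 9

Drop the last count, so that the count vector $X$ of $S$ lies in $\mathbb Z^k$. Then $\mathsf d$ is induced by the norm
$$\|v\|:=\max\Big\{\sum_i(v_i)_+,\ \sum_i(-v_i)_+\Big\}.$$
Its unit ball $K$ meets each orthant in a product of two simplices, so
$$\operatorname{vol}K=\sum_j\binom kj\frac1{j!\,(k-j)!}=\frac1{k!}\binom{2k}k.$$
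Thus $g(v):=\gamma_\varepsilon e^{-\varepsilon\|v\|}$ is a probability density, where $\gamma_\varepsilon:=\varepsilon^k/\binom{2k}k$. Under $g$, the variable $\xi:=\varepsilon\|v\|$ has the $\mathrm{Gamma}(k,1)$ distribution.

We use the known expansion of multinomial entropy [15]:
$$H(X)=\frac k2\log(2\pi eN)+\frac12\sum_{i=1}^m\log P_Z(i)+o(1).\tag{19}$$
It therefore suffices to show that $\sup I(X;W)=H(X)+\log\gamma_\varepsilon-k+o(1)$.

**Lower bound.** Let $W=X+U$, where $U\in\mathbb Z^k$ is independent of $X$ and has mass proportional to $e^{-\varepsilon\|v\|}$. This algorithm is $\varepsilon$-DP. Riemann sums give $H(U)=k-\log\gamma_\varepsilon+o(1)$. Finally, $I(X;W)=H(X+U)-H(U)\ge H(X)-H(U)$.

For the upper bound we need the following comparison.

**Claim 1.** *Let $f$ be a probability mass function on $\mathbb Z^k$ whose logarithm is $\varepsilon$-Lipschitz for $\|\cdot\|$. Then $f\le e^{k\varepsilon}\gamma_\varepsilon$, and for every $A>0$,*
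$$\sum_xf(x)\Big(A+\log\frac{f(x)}{\gamma_\varepsilon}\Big)_+\le e^{k\varepsilon}\,\mathbf E(A+k\varepsilon-\xi)_+.$$

*Proof.* Extend $\log f$ to an $\varepsilon$-Lipschitz function on $\mathbb R^k$, exponentiate, and normalize to a density $F$. On the unit cube centered at $x$, we have $e^{-k\varepsilon}\le F/f(x)\le e^{k\varepsilon}$.

Let $F^*(v)=\varphi(\|v\|)$, with $\varphi$ nonincreasing, have superlevel sets of the same volumes as those of $F$. For $s>0$,
$$\{F>t\}+sK\subseteq\{F>te^{-\varepsilon s}\}.$$
The Brunn–Minkowski inequality therefore gives $\varphi(r+s)\ge e^{-\varepsilon s}\varphi(r)$. So $F^*/g$ is nondecreasing in $\|v\|$.

Both $F^*$ and $g$ are densities. Hence $\sup F\le\gamma_\varepsilon$, which proves the first assertion. Also, there is a radius $r_0$ with $F^*\le g$ inside it and $F^*\ge g$ outside it.

The function $\Theta(t):=t\,(A+k\varepsilon+\log(t/\gamma_\varepsilon))_+$ is convex. Writing $\Theta'$ for its right derivative,
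$$\Theta(g)-\Theta(F^*)\ge\Theta'(F^*)(g-F^*)\ge\Theta'(\varphi(r_0))(g-F^*).$$
Integrating gives $\int\Theta(F)=\int\Theta(F^*)\le\int\Theta(g)=\mathbf E(A+k\varepsilon-\xi)_+$. The sum in the claim is at most $e^{k\varepsilon}\int\Theta(F)$. ∎

**Upper bound.** We first extend any $\varepsilon$-DP algorithm to all of $\mathbb Z^k$. Restore the last coordinate so that $\sum_ix_i=N$. Form the multiset with $(x_i)_+$ copies of each $i$, and run the algorithm on its $N$ smallest elements.

For neighboring lattice points, both multisets arise from a common multiset by deleting at most one element. The two resulting datasets lie within its $N+1$ smallest elements, so they are at distance at most $1$. The extension is therefore $\varepsilon$-DP.

Next we replace the multinomial prior by a slowly varying one. Let $\mathcal N=\mathcal N(0,\Sigma)$ be the limit law of $(X-\mathbf EX)/\sqrt N$. Here $\det\Sigma=\prod_{i=1}^mP_Z(i)$.

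Fix $\delta>0$. Choose a density $e^{-\phi}$ with $\phi$ Lipschitz and $D_{\rm KL}(\mathcal N\|e^{-\phi})<\delta$. By dominated convergence, $\phi(v)=L\sqrt{L^2+v^\top\Sigma^{-1}v}+\text{const}$ works for large $L$. On $\mathbb Z^k$, let
$$\tilde P(x)\propto\exp\big(-\phi((x-\mathbf EX)/\sqrt N)\big).$$
Its normalizing constant is $N^{k/2}(1+o(1))$. By (19), the central limit theorem and bounded second moments, $D_{\rm KL}(P_X\|\tilde P)\to D_{\rm KL}(\mathcal N\|e^{-\phi})$. So $D_{\rm KL}(P_X\|\tilde P)\le\delta$ for large $N$.

The function $\log\tilde P$ has Lipschitz constant $O(N^{-1/2})=o(\varepsilon)$. Under the prior $\tilde P$, every posterior $\tilde P(\cdot|w)$ thus has an $\varepsilon'$-Lipschitz logarithm, where $\varepsilon'=(1+o(1))\varepsilon$ does not depend on the algorithm. Put
$$\Phi(x,w):=\Big(A+\log\frac{\tilde P(x|w)}{\gamma_{\varepsilon'}}\Big)_+.$$
By Claim 1, $0\le\Phi\le A+o(1)$, and the mean of $\Phi$ under the prior $\tilde P$ is at most $\mathbf E(A-\xi)_++o(1)$.

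The joint laws of $(X,W)$ under the two priors have relative entropy at most $\delta$. The chain rule and Pinsker's inequality give
$$\begin{aligned}-H(X|W)&\le\mathbf E\log\tilde P(X|W)+\delta\\&\le\log\gamma_{\varepsilon'}-A+\mathbf E\,\Phi(X,W)+\delta\\&\le\log\gamma_\varepsilon-\mathbf E\min\{\xi,A\}+A\sqrt{\delta/2}+\delta+o(1),\end{aligned}$$
uniformly over algorithms. Let $N\to\infty$, then $\delta\to0$, then $A\to\infty$. Since $\mathbf E\xi=k$, the upper bound follows. ∎
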